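# Sharp Waiting-Time Bounds for Multiserver Jobs Without the Heavy-Traffic and Commonness Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiserver job holds several servers at once while it runs. For Poisson arrivals, exponential service times unknown to the scheduler, and preemptive scheduling, Hong and Wang proved that Smallest-Need-First (SNF) attains the optimal order of the mean waiting time under three assumptions: traffic is heavy, the jobs with the largest server need are common, and the largest need is at most a fixed fraction $\epsilon_0<1$ of the slack capacity.

We remove the first two assumptions. In every finite system satisfying the third, the optimal mean waiting time and that of SNF are both within constant factors of an explicit expression in Poisson tail probabilities. The constants depend only on $\epsilon_0$, the number of job types, and the ratio of the extreme service rates.

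When all job types carry a constant share of the load, we go further. We find the *exact leading constant* of the optimum on both sides of the Halfin–Whitt scale, provided the load tends to one and the needs are negligible relative to the slack. If some type has a bounded need, we also obtain an asymptotically optimal policy in part of the region where the third assumption fails.

## 1 Introduction

Jobs in computing clusters often request many cores or machines and cannot run on fewer. The number requested, called the *server need*, varies widely between jobs. A scheduler must therefore decide both which jobs should wait and how to pack the others onto the servers.

Hong and Wang [12] studied the resulting mean waiting time as the number of servers, the needs and the load grow together. They proved a lower bound for all policies and showed that SNF, which preemptively favors smaller needs, matches its order. Their theorem requires a *heavy-traffic assumption*, a *maximal server need assumption*, and a *commonness assumption*. They left open whether SNF is order-wise optimal without commonness, and how to relax the bound on the needs. In lighter traffic they gave rapidly decaying upper bounds, but no matching lower bound.

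This paper addresses three questions:

- *What is the optimal order of the mean waiting time for a general load and job mix, and does SNF attain it?*
- *What is the optimal leading constant?*
- *What changes when one job can need more servers than are idle on average?*

### 1.1 Model and performance metric

There are $n$ servers and $I$ job types. Type $j$ jobs arrive as a Poisson process of rate $\lambda_j>0$ and need $\ell_j$ servers for an exponential time of rate $\mu_j$. All arrival processes and service times are independent. The needs are integers with $1\le \ell_1\le\dots\le\ell_I=\ell_{\max}\le n$. Preemption is allowed.

Let $T^\pi$ be the steady-state mean time that a job spends out of service under policy $\pi$, and let $T^*=\inf_\pi T^\pi$. Write
$$\lambda=\sum_j\lambda_j,\qquad \bar x_j=\frac{\lambda_j}{\mu_j},\qquad s_j=\frac{\ell_j}{\mu_j},\qquad \rho_j=\frac{\ell_j\bar x_j}{n}.$$
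We call $s_j$ the *area* of type $j$, and we let $k$ denote a type of largest area.

Let $Y_1,\dots,Y_I$ be independent Poisson variables with means $\bar x_j$. The main parameters are
$$\delta=n-\sum_j\ell_j\bar x_j>0,\qquad \sigma^2=\sum_j\lambda_js_j^2,\qquad v=\sum_j\ell_j^2\bar x_j,\qquad p=\mathbb P\Big(\sum_j\ell_jY_j>n\Big).$$
These are the *slack capacity*, the *work variability*, the *need variance* and the *overflow probability*. A subscript $i$ on any of these four restricts the sum to $j\le i$.

### 1.2 Scaling regimes

Our first theorem involves no limit. To illustrate the others, we use the following regimes, adapted from [12]. Let $n\to\infty$ with $I$ and the $\mu_j$ fixed, and suppose
$$\rho_j=\Theta(1)\text{ for all }j,\qquad \ell_1=\Theta(1),\qquad \ell_{\max}=\Theta(n^\gamma),\qquad \delta=\Theta(n^\alpha),\tag{1}$$
where $0<\alpha<1$ and $0\le\gamma<1$. The line $\alpha=(1+\gamma)/2$ is the Halfin–Whitt scale. Hong and Wang proved $T^*=\Theta(n^{-\alpha})$ in the triangle $\gamma<\alpha<(1+\gamma)/2$.

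### 1.3 Results

- **Optimal order.** Whenever $\ell_{\max}\le\epsilon_0\delta$, both $T^*$ and $T^{\rm SNF}$ are within constant factors of
$$\Psi=\frac1\lambda\max_{1\le i\le I}\Big(1+\frac{v_i}{\ell_i\delta_i}\Big)p_i.\tag{2}$$
The constants depend only on $I$, $\mu_{\max}/\mu_{\min}$ and $\epsilon_0$. The guarantee is multiplicative even when $T^*$ is exponentially small.

- **Optimal constant.** Under (1), if $\alpha>(1+\gamma)/2$, then $T^*\sim T^{\rm SNF}\sim vp/(\lambda\ell_{\max}\delta)$. In the triangle of [12], $T^*\sim\sigma^2/(\lambda s_k\delta)$, and SNF loses the factor $s_k/s_I$.

- **Needs larger than the slack.** Under (1), the formula $T^*\sim\sigma^2/(\lambda s_k\delta)$ remains valid when $\alpha\le\gamma<1-\alpha$. When $\gamma>\max(\alpha,1-\alpha)$, we have $T^*=O(n^{\gamma-1})$, and some two-type systems attain this order.

### 1.4 Technical challenges

A drift argument based on state-space concentration discards an unlikely set of states and pays an additive error. In light traffic that error can be far larger than $T^*$ itself.

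We instead couple the system to an infinite-server system and study the *excess*, meaning the difference between their job counts. Our test functions vanish when the excess does, so their error terms scale with overflow probabilities.

A second difficulty is that packing can waste almost $\ell_{\max}$ servers. Replacing $n$ by $n-\ell_{\max}$ would change $p$ by an unbounded factor. We avoid this by charging the waste to the queues of higher-priority types and using induction.

### 1.5 Organization of the paper

Section 2 reviews related work, and Sections 3 and 4 state the model and the theorems. Section 5 sets up the coupling. Sections 6 and 7 prove the lemmas, and Sections 8–10 prove the theorems.

## 2 Related work

**Multiserver jobs with many servers.** The closest work is [12], which followed the queueing-probability bounds of Wang, Xie and Harchol-Balter [14]. We take from [12] the SNF policy, the decomposition into subsystems, and the use of truncated quadratics of the workload. Our Lemmas 1 and 2 refine its two workload lemmas.

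Zychlinski, Chan and Dong [16] proposed the idle-avoid $c\mu/m$ rule and proved many-server optimality over a finite horizon. Ranking by area while avoiding idle servers is their principle, and the policies in Theorems 2(b) and 3 follow it. Our contribution there is the steady-state analysis with growing needs. Anselmi and Doncel [1] study vanishing waiting under nonpreemptive scheduling, and Grosof and Ayhan [6] study First-Come-First-Serve under multilevel scaling.

**Conventional heavy traffic.** With $n$ fixed and durations known, heavy-traffic optimal policies are available for needs that divide $n$ [7]. They are also available for generalized switches under resource-pooling, independence and boundedness conditions [15].

**Malleable jobs.** Berg, Moseley, Wang and Harchol-Balter [2] consider jobs that can run on fewer servers than their maximum. They show that the best priority order changes from parallelizability in light traffic to size in very heavy traffic. Theorem 2 exhibits an analogous change. Their metric is response time, which is dominated by service time in light traffic.

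**Jobs with unit need.** Gamarnik and Stolyar [5] bound multiclass queues in the Halfin–Whitt regime by comparison with an infinite-server system. The coupling and the inequalities (5) below adapt ideas from [5] and [12]. Universal upper bounds for the $GI/GI/n$ queue appear in [11, 13].

## 3 Model

**System state.** Let $X_j$, $Z_j$ and $Q_j=X_j-Z_j$ count the type $j$ jobs in the system, in service and in the queue. Define
$$N=\sum_j\ell_jX_j,\qquad J=n-\sum_j\ell_jZ_j\ge0 .$$
Thus $N$ is the total need and $J$ is the number of idle servers.

**Scheduling policies.** A policy is a countable-state Markov chain with bounded transition rates whose state determines $X$ and $Z$. In every state, $X$ moves to $X+e_j$ at total rate $\lambda_j$ and to $X-e_j$ at total rate $\mu_jZ_j$. No other transition changes $X$. This allows memory, randomization and idling, but not knowledge of service times.

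Expectations refer to a stationary distribution, and $T^\pi=\infty$ if there is none. With $q_j=\mathbb EQ_j$, Little's law gives $\lambda T^\pi=\sum_jq_j$. We use three policies.

- *SNF* goes through the types in the order $1,\dots,I$ and serves as many jobs of each as fit in the remaining servers.
- *SNF-$k$* does the same with type $k$ moved to the end of the order.
- *SNF-Fill*, defined for $k\ne1$, lists the jobs in the SNF-$k$ order. If all fit, it serves them all. Otherwise, call the first job at which the cumulative need exceeds $n$ *blocked*, and serve the jobs ahead of it. If the blocked job is not of type 1 and $\ell_1X_1\ge\ell_{\max}$, serve it too, and return to the queue the fewest type 1 jobs that make room.

**Assumption 1 (maximal server need).** $\ell_{\max}\le\epsilon_0\delta$ for some $\epsilon_0\in(0,1)$.

This is Assumption 2 of [12]. The optimality theorem there also requires
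$$\delta=o\Big(\frac{\sigma}{\log n}\Big)\qquad\text{and}\qquad \rho_I=\omega\Big(\sqrt{\frac{\delta\log n}{\sigma}\cdot\frac{\ell_{\max}}n}\,\log n\Big).$$

**Subsystems.** A subsystem consists of a subset of the types, with all quantities computed from those types and with $n$ unchanged. The $i$-th subsystem consists of types $1,\dots,i$.

Any policy induces a policy for each subsystem, using the same underlying chain. Under SNF, the $i$-th subsystem is itself an SNF system. Subsystems inherit Assumption 1.

## 4 Main results

Let $\kappa=\mu_{\max}/\mu_{\min}$.

**Theorem 1 (optimal order).** *There are constants $c,C>0$, depending only on $I$, $\kappa$ and $\epsilon_0$, such that every system satisfying Assumption 1 has*
$$c\,\Psi\le T^*\le T^{\rm SNF}\le C\,\Psi,$$
*where $\Psi$ is defined in (2).*

Without commonness, the true order can lie strictly between the bounds of [12]. For example, take $I=2$, $\mu_1=\mu_2=1$, and
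$$\ell_1=1,\qquad \ell_2=\lfloor n^{0.3}\rfloor,\qquad \delta=n^{0.4},\qquad \ell_2\bar x_2=\sqrt{0.2\,n\log n}.$$
Theorems 2 and 4 of [12] place $\lambda T^*$ between the orders $n^{0.3}$ and $n^{0.5}\log n$. Cramér's moderate-deviation estimate gives $p_1=\Theta(n^{-0.1}/\sqrt{\log n})$, so Theorem 1 yields $\lambda T^*=\Theta(n^{0.4}/\log n)$.

In the asymptotic statements below, $n\to\infty$ with $I$ and the $\mu_j$ fixed.

**Theorem 2 (optimal constant).**

*(a) If $\rho_I=\Theta(1)$, $\delta=\omega(\sqrt{n\ell_{\max}})$ and $\delta=o(n)$, then*
$$T^*\sim T^{\rm SNF}\sim\frac{v\,p}{\lambda\ell_{\max}\delta}.$$

*(b) If $\rho_k=\Theta(1)$, $\ell_{\max}=o(\delta)$ and $\delta=o(\sqrt{n\ell_{\max}})$, then*
$$T^*\sim T^{\text{SNF-}k}\sim\frac{\sigma^2}{\lambda s_k\delta}.$$
*If also $\rho_I=\Theta(1)$, then $T^{\rm SNF}/T^*\sim s_k/s_I$.*

**Theorem 3 (needs larger than the slack).**

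*(a) Suppose $k\neq1$, $\rho_1=\Theta(1)$, $\rho_k=\Theta(1)$, $\ell_1=o(\delta)$, $\ell_{\max}=o(n)$ and $\delta=o(\sqrt{n\ell_{\max}})$. Then SNF-Fill is stable for large $n$, and*
$$(1-o(1))\frac{\sigma^2}{\lambda s_k\delta}\le T^*\le T^{\text{SNF-Fill}}\le(1+o(1))\frac{\sigma^2}{\lambda s_k\delta}+O\Big(\frac{\ell_{\max}}{\lambda\ell_1}\Big).$$

*(b) Suppose $I=2$ and $\ell_1=1$. Let $d$ be the distance from $n-\bar x_1$ to the nearest multiple of $\ell_2$. For every $n$, every policy with a stationary distribution has*
$$q_1\ge\tfrac12\big(d-\delta-\sqrt n\big).$$

**Corollary 1 (parameterized regimes).** *Under (1), the following hold.*

| Regime | Optimal mean waiting time |
|---|---|
| $\alpha>(1+\gamma)/2$ | $T^*\sim vp/(\lambda\ell_{\max}\delta)=\Theta(n^{-\alpha}p)$ |
| $\alpha=(1+\gamma)/2$ | $T^*=\Theta(n^{-\alpha})$ |
| $\alpha<(1+\gamma)/2$ and $\gamma<\max(\alpha,1-\alpha)$ | $T^*\sim\sigma^2/(\lambda s_k\delta)=\Theta(n^{-\alpha})$ |
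| $\gamma\ge\max(\alpha,1-\alpha)$ | $T^*=\Omega(n^{-\alpha})$ and $T^*=O(n^{\gamma-1})$ |

*For each $(\alpha,\gamma)$ with $\gamma>\max(\alpha,1-\alpha)$, some two-type sequence satisfying (1) has $T^*=\Theta(n^{\gamma-1})$ and is unstable under SNF for large $n$.*

In particular, Assumption 1 cannot be deleted from Theorem 1.

## 5 Proof roadmap and drift method preliminaries

The workload bounds of Section 6 handle subsystems whose slack is at most of order $\sigma$. For lighter subsystems, Section 7 gives Poisson tail estimates and a drift inequality for the excess. That inequality contains a free function $h$. One choice of $h$ proves Theorem 1, and a finer choice proves Theorem 2(a).

**Conventions.** Write $\ell=\ell_{\max}$. Rescaling time changes neither the $q_j$ nor the claimed bounds on them, so we assume $1\le\mu_j\le\kappa$. Then
$$\ell_j/\kappa\le s_j\le\ell_j,\qquad \sigma^2\le v\le\kappa\sigma^2 .$$
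Positive constants $c$ and $C$ may change from line to line. They depend only on $I$, $\kappa$ and, where Assumption 1 is in force, $\epsilon_0$.

**Drift.** Let $G$ be the generator of a stationary chain $S$ with rates $r(\cdot,\cdot)$ and finite mean jump rate. Then
$$\mathbb E\sum_{s'}r(S,s')\,|f(s')-f(S)|<\infty\quad\Longrightarrow\quad\mathbb E\,Gf=0 .$$
For bounded $f$ this follows from the balance equations. For general $f$, truncate $f$ and use dominated convergence. In particular, our piecewise quadratic functions of $X$ require only $\mathbb EX_j<\infty$.

We also use the Foster–Hajek criterion ([8]; see [12, Appendix B]). Suppose an irreducible chain has bounded rates, and a function $V$ is bounded below, has bounded jumps, and satisfies $GV\le-\epsilon<0$ outside a finite set. Then the chain is positive recurrent, and all stationary moments of $V$ are finite.

**Coupling.** Given a policy, adjoin a vector $Y\le X$ as follows.

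- A type $j$ arrival increases $Y_j$.
- A type $j$ departure also decreases $Y_j$ with probability $\min(Y_j,Z_j)/Z_j$.
- In addition, $Y_j$ decreases on its own at rate $\mu_j(Y_j-Z_j)^+$.

If $Y_j=X_j$, every type $j$ departure decreases $Y_j$, so $Y\le X$ is preserved. The total rate of decrease of $Y_j$ is $\mu_jY_j$, so the $Y_j$ are independent $M/M/\infty$ queues.

Start the policy in stationarity with $Y=0$. The time-averaged joint laws are tight because $Y\le X$, and any limit point is stationary. We work under such a law. Then $Y$ has the Poisson distribution of Section 1.1.

Define the excess $D=X-Y\ge0$ and
$$\xi_j=\ell_j(Y_j-\bar x_j),\qquad \xi=\sum_j\xi_j,\qquad \eta=\sum_j\xi_j^-,\qquad \zeta=\sum_j\xi_j^+=\xi+\eta,$$
$$\tilde N=\sum_j\ell_j(X_j-\bar x_j)=N-n+\delta,\qquad W=\sum_js_j(X_j-\bar x_j).$$
Note that $p=\mathbb P(\xi>\delta)$. From $\mathbb E\,GX_j=0$ we get $\mathbb EZ_j=\bar x_j$. Therefore
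$$\mathbb EJ=\delta,\qquad \mathbb ED_j=q_j,\qquad \mathbb EW=\sum_js_jq_j,\qquad GW=J-\delta.\tag{3}$$

The Poisson bound $\mathbb P(Y_j\le\bar x_j-t)\le e^{-t^2/(2\bar x_j)}$ gives
$$\mathbb E\eta^r\le Cv^{r/2},\qquad r=1,2,3.\tag{4}$$
Since $X\ge Y$, we have $\sum_j\ell_j(X_j-\bar x_j)^-\le\eta$. Separating positive and negative parts gives
$$\tilde N\ge-\eta,\qquad \tilde N^+/\kappa-\eta\le W\le\tilde N+\eta.\tag{5}$$

Finally, put $\Lambda=\frac12\sum_js_j^2(\lambda_j+\mu_jZ_j)$, so that $\mathbb E\Lambda=\sigma^2$. Let $V$ be an integrable function of $X$ that changes by at most $s_j$ in absolute value at a type $j$ arrival or departure. The inequality
$$((x+y)^+)^2\le(x^+)^2+2x^+y+y^2\tag{6}$$
shows that $G\frac12(V^+)^2\le V^+GV+\Lambda$. Hence
$$\mathbb E[-V^+\,GV]\le\sigma^2.\tag{7}$$

## 6 Workload bounds

None of the lemmas in this section requires Assumption 1.

**Lemma 1 (workload lower bound).** *If $\varepsilon=(\delta+\ell)/\sigma\le1$, then every policy satisfies*
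$$\mathbb EW\ge(1-C\varepsilon^{2/3})\,\sigma^2/\delta .$$

**Lemma 2 (workload upper bound).** *Suppose $Z$ is a function of $X$, with $Z=X$ when $N\le n$ and $Z\ne0$ when $X\ne0$. Let $g:\mathbb Z_+^I\to[0,\ell]$ and $0\le b<\delta$. Suppose that $W+g$ changes by at most $s_j$ in absolute value at a type $j$ arrival or departure, and that*
$$Gg+J\,\mathbf 1\{N>n\}\le b$$
*in every state. Then $X$ is positive recurrent, all its moments are finite, and*
$$\mathbb EW\le\frac{\sigma^2+C\delta^{1/2}(\delta+\ell+\sigma)^{3/2}}{\delta-b}.$$

Under SNF and SNF-$k$, if $N>n$ then some job does not fit, so $J<\ell$. Thus Lemma 2 applies to both policies with $g=0$ and $b=\ell$ whenever $\ell<\delta$.

**Lemma 3 (queued need).** *Suppose all $\mathbb EX_j$ are finite and $\sum_j\ell_jQ_j\le(N-n)^++b$ in every state, where $0\le b\le\delta/2$. Then $\sum_j\ell_jq_j\le C(b+v/\delta)$.*

*Proof of Lemma 1.* We may assume that all $\mathbb EX_j$ are finite. Put
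$$t=\sigma\varepsilon^{-1/3},\qquad A=\{W<-t\},\qquad f=\tfrac12\big((W+t+\ell)^+\big)^2 .$$
The function $f$ is convex in $W$. Outside $A$, every jump stays in its quadratic part. Hence
$$Gf\ge(W+t+\ell)^+(J-\delta)+\Lambda\mathbf 1_{A^c}.$$
Taking expectations and using $J\ge0$ gives
$$\delta\,\mathbb E(W+t+\ell)^+\ge\sigma^2-\mathbb E[\Lambda;A].$$

On $A$ we have $W\le0$, so $\sum_js_j(X_j-\bar x_j)^+\le\eta$. Together with $Z\le X$, this gives $\Lambda\le\sigma^2+\ell\eta/2$ on $A$. By (4) and (5), $\mathbb P(A)\le\mathbb P(\eta>t)\le C\varepsilon^{2/3}$. Therefore $\mathbb E[\Lambda;A]\le C\varepsilon^{2/3}\sigma^2$.

Finally, (5) gives $(W+t+\ell)^+\le W+\eta+t+\ell$, and $\delta(\mathbb E\eta+t+\ell)\le C\varepsilon^{2/3}\sigma^2$. ∎

*Proof of Lemma 2.* Let $V=W+g$. By (3),
$$GV\le-(\delta-b)+J\,\mathbf 1\{N\le n\}.$$
The chain is irreducible and the set $\{N\le n\}$ is finite. The Foster–Hajek criterion therefore gives recurrence and finite moments. By (7),
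$$(\delta-b)\,\mathbb EV^+\le\sigma^2+\mathbb E[V^+J;\,N\le n].$$
On $\{N\le n\}$ we have $J=\delta-\tilde N\ge 0$. By (5), both $J$ and $V^+$ are then at most $\delta+\ell+\eta$. The Cauchy–Schwarz inequality gives
$$\mathbb E[V^+J;\,N\le n]\le(\mathbb EJ)^{1/2}\big(\mathbb E(\delta+\ell+\eta)^3\big)^{1/2}.$$
Now use $\mathbb EJ=\delta$, (4) and $W\le V^+$. ∎

*Proof of Lemma 3.* We have $-GW=\tilde N-\sum_j\ell_jQ_j\ge\min(\tilde N,\delta)-b$. By (7), the variable $F=W^+(\min(\tilde N,\delta)-b)$ has mean at most $\sigma^2$. We bound $F$ from below using (5).

- If $\tilde N\le b$, then $F\ge-(b+\eta)^2$.
- If $b<\tilde N\le\delta$, then $F\ge0$.
- If $\tilde N>\delta$, then $F\ge\frac\delta2(\tilde N/\kappa-\eta)\ge\frac{\delta}{2\kappa}(\tilde N-\delta)-\frac\kappa8\eta^2$.

Since $\tilde N-\delta=N-n$, (4) yields $\delta\,\mathbb E(N-n)^+\le C(v+b^2)$. The claim follows because $b\le\delta$. ∎

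## 7 Overflow and excess bounds

Let $m_0(t)=\mathbb P(\xi>t)$ and $m_r(t)=\mathbb E[((\xi-t)^+)^r]$ for $r\ge1$.

**Lemma 4 (Poisson overflow).** *For every $t>0$:*

*(a) $m_1(t)\le(\ell+v/t)\,m_0(t)$.*

*(b) $v\,m_0(t)\le(t+2\ell+8v/t)\,m_1(t)$.*

*(c) $m_3(t)\le(4\ell^2+16v)\,m_1(t)$ and $m_3(t+2\ell)\le2v^2m_0(t)/t$.*

*(d) If $\ell\le\delta\le L\sqrt v$, then $p$ is at least a positive constant depending only on $I$ and $L$.*

For the next lemma, define
$$U=\sum_js_jD_j,\qquad R=\sum_j\ell_j(D_j-Q_j),\qquad B=\Big(2+\frac v{\ell\delta}\Big)p+\sum_{j<I}q_j .$$

**Lemma 5 (excess under SNF).** *Suppose $\ell<\delta$ and the policy is SNF.*

*(a) $R\ge U\ge0$ when $N\le n$, and $R\ge\delta-\ell-\xi$ when $N>n$.*

*(b) $\mathbb E(D_I-Q_I)^+\le B$ and $\mathbb E|R|\le4\ell B$.*

*(c) If $h=h(Y)$ is nonnegative, coordinatewise nondecreasing and of polynomial growth, then*
$$\mathbb E[U(R-Gh)]\le\mathbb E[hR^-]+2\ell^2B .$$

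*Proof of Lemma 4.* The Poisson identity $\mathbb E[Y_jf(Y)]=\bar x_j\mathbb Ef(Y+e_j)$, familiar from the Stein–Chen method [3], gives
$$\mathbb E[\xi\varphi(\xi)]=\sum_j\ell_j\bar x_j\,\mathbb E[\varphi(\xi+\ell_j)-\varphi(\xi)].$$
Take $\varphi(x)=((x-t)^+)^r$ with $r\in\{1,2\}$. Bounding the increments by convexity gives
$$rv\,m_{r-1}(t)\le t\,m_r(t)+m_{r+1}(t)\le rv\,m_{r-1}(t-\ell).\tag{8}$$
The upper bound, used at $t+\ell$, yields
$$m_1(t+\ell)\le\frac vt m_0(t),\qquad m_2(t+\ell)\le\frac{2v}tm_1(t),\qquad m_3(t+\ell)\le2v\,m_1(t).$$
We also have
$$m_1(t)\le\ell m_0(t)+m_1(t+\ell),\qquad m_r(t)\le(2\ell)^{r-1}m_1(t)+2^rm_r(t+\ell),$$
where the second inequality comes from splitting at $\xi-t=2\ell$. The last two displays imply (a) and (c). Combined with the lower bound in (8) for $r=1$, they imply (b).

For (d), choose $j$ with $\ell_j^2\bar x_j\ge v/I$. Then $\bar x_j\ge1/(IL^2)$. Over this range of means,
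$$\mathbb P\big(Y_j>\bar x_j+(L+2)\sqrt{I\bar x_j}\big)$$
is bounded away from zero. For large means this follows from the central limit theorem. On a bounded interval of means, it follows by comparison with one fixed Poisson tail.

On that event, $\xi_j>(L+2)\sqrt v$. Independently, $\xi-\xi_j\ge-2\sqrt v$ with probability at least $3/4$, by Chebyshev's inequality. The two events together imply $\xi>\delta$. ∎

*Proof of Lemma 5.* All moments are finite by Lemma 2.

(a) If $N\le n$, then $Q=0$ and $R=\sum_j\ell_jD_j\ge U$. In general $R=\sum_j\ell_j(Z_j-Y_j)=\delta-J-\xi$, and $J<\ell$ when $N>n$.

(b) Under SNF,
$$Q_I=\Big(X_I-\Big\lfloor\frac{n-\sum_{j<I}\ell_jZ_j}{\ell}\Big\rfloor\Big)^+\le\Big\lceil\frac{(N-n)^+}\ell\Big\rceil .$$
Also $N-n\le\xi-\delta+\ell\sum_jD_j$, and the $D_j$ are integers. Hence
$$(Q_I-D_I)^+\le\Big\lceil\frac{(\xi-\delta)^+}{\ell}\Big\rceil+\sum_{j<I}D_j .$$
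By Lemma 4(a), the right side has mean at most $p+m_1(\delta)/\ell+\sum_{j<I}q_j\le B$.

Since $\mathbb ED_I=\mathbb EQ_I$, the positive and negative parts of $D_I-Q_I$ have equal means. This proves the first claim. For $j<I$ we use $\mathbb E|D_j-Q_j|\le2q_j$, and obtain
$$\sum_j\mathbb E|D_j-Q_j|\le4B.\tag{9}$$
The second claim follows.

(c) Because $Y_j-Z_j=Q_j-D_j$, the excess has two kinds of transitions.

- At rate $\mu_j(Q_j-D_j)^+$, $D_j$ rises by one and $Y_j$ falls by one.
- At rate $\mu_j(D_j-Q_j)^+$, $D_j$ falls by one and $Y$ is unchanged.

Thus $GU=-R$. In every transition, the product of the changes in $U$ and in $h$ is nonpositive. Therefore
$$G\big(\tfrac12U^2+Uh\big)\le-UR+U\,Gh-hR+\tfrac12\sum_j\mu_js_j^2|D_j-Q_j| .$$
Take expectations, and use $\mu_js_j^2\le\ell^2$ and (9). ∎

## 8 Proof of Theorem 1 (optimal order)

### 8.1 Lower bound

Fix a policy and an index $i$. Work in the $i$-th subsystem and drop the subscript $i$. It suffices to show that $\sum_jq_j\ge p$ and $\sum_jq_j\ge c\,vp/(\ell\delta)$.

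We have $\ell\sum_jQ_j\ge N-n\ge\xi-\delta$, and $\sum_jQ_j$ is a nonnegative integer. Hence
$$\sum_jq_j\ge\max\{p,\;m_1(\delta)/\ell\}.\tag{10}$$

Recall that $\ell\le\delta$. By Lemma 1, there is a constant $\varepsilon_1>0$ such that $\delta\le\varepsilon_1\sigma$ implies $\mathbb EW\ge\sigma^2/(2\delta)$. In that case
$$\sum_jq_j\ge\frac{\mathbb EW}{\ell}\ge\frac{v}{2\kappa\ell\delta}.$$
If instead $\delta>\varepsilon_1\sigma$, then $v\le C\delta^2$. Lemma 4(b) gives $m_1(\delta)\ge c\,vp/\delta$, and (10) finishes the argument.

### 8.2 Upper bound

We show that every SNF system satisfying Assumption 1 has
$$q_I\le CB.\tag{11}$$
Applied to the $i$-th subsystem, (11) gives $q_i\le C(\lambda\Psi+\sum_{j<i}q_j)$. Induction then yields $\sum_iq_i\le(1+C)^I\lambda\Psi$, as required.

Put $\delta'=\delta-\ell\ge(1-\epsilon_0)\delta$.

**Case 1: $12Iv>\delta'^2$.** Here $\ell\le\delta\le C\sqrt v$. Lemma 2 gives $\mathbb EW\le Cv/\delta$, and Lemma 4(d) gives $p\ge c$. Hence $q_I\le\kappa\,\mathbb EW/\ell\le CB$.

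**Case 2: $12Iv\le\delta'^2$.** We apply Lemma 5(c) with
$$h=\frac I{\delta'}\sum_j\frac{(\xi_j^+)^2}{\mu_j}.$$
The drift of $(\xi_j^+)^2/\mu_j$ equals
$$\bar x_j\big[((\xi_j+\ell_j)^+)^2-(\xi_j^+)^2\big]+Y_j\big[((\xi_j-\ell_j)^+)^2-(\xi_j^+)^2\big].$$
This is at most $3\ell_j^2\bar x_j-(\xi_j^+)^2$, as three cases show.

- If $\xi_j\le0$, it is at most $\ell_j^2\bar x_j$.
- If $0<\xi_j<\ell_j$, then $Y_j\ge1$, and it is at most $3\ell_j^2\bar x_j-\xi_j^2$.
- If $\xi_j\ge\ell_j$, it equals $2\ell_j^2\bar x_j-2\xi_j^2+\ell_j\xi_j\le2\ell_j^2\bar x_j-\xi_j^2$.

Using $\zeta^2\le I\sum_j(\xi_j^+)^2$ and $\zeta^2/\delta'\ge\zeta-\delta'/4$, we get
$$Gh\le\frac{\delta'}4-\frac{\zeta^2}{\delta'}\le\min\Big\{\frac{\delta'}4,\;\frac{\delta'}2-\xi\Big\}.$$
Now use Lemma 5(a). If $N>n$, then $R-Gh\ge\delta'/2$. If $N\le n$, then
$$U(R-Gh)\ge-\delta'U/4\ge\delta'U/2-\delta'R .$$
Lemma 5(c) therefore gives
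$$\frac{\delta'}2\,\mathbb EU\le\delta'\,\mathbb E|R|+\mathbb E[hR^-]+2\ell^2B.\tag{12}$$

It remains to bound $\mathbb E[hR^-]$. Let $M=\max_j\xi_j^+$. Then $h\le I^2M^2/\delta'$, and Lemma 5(a) gives $R^-\le\xi^+\le IM$. Splitting at $M=8\delta$,
$$\mathbb E[hR^-]\le\frac{I^2}{\delta'}\Big(64\delta^2\,\mathbb E|R|+I\sum_j\mathbb E[\xi_j^3;\,\xi_j>8\delta]\Big).\tag{13}$$
Apply the second bound of Lemma 4(c) to type $j$ alone, with $t=2\delta$. Since $\ell_j\le\delta$,
$$\mathbb E[\xi_j^3;\,\xi_j>8\delta]\le8\,\mathbb E\big[((\xi_j-4\delta)^+)^3\big]\le\frac{8v^2}\delta\,\mathbb P(\xi_j>2\delta).$$
Chebyshev's inequality gives $\mathbb P(\xi-\xi_j\ge-\delta)\ge1/2$. By independence, $\mathbb P(\xi_j>2\delta)\le2p$. Since $v\le\delta^2$ and $vp\le\ell\delta B$, the last display is at most $16\delta^2\ell B$.

With Lemma 5(b), inequality (13) becomes $\mathbb E[hR^-]\le C\delta\ell B$. Then (12) gives $\mathbb EU\le C\ell B$. Finally,
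$$q_I=\mathbb ED_I\le\kappa\,\mathbb EU/\ell\le CB,$$
which proves (11). ∎

## 9 Proof of Theorem 2 (optimal constant)

### 9.1 Light traffic

Since $\rho_I=\Theta(1)$, we have $v=\Theta(n\ell)$. The hypotheses of part (a) imply
$$\ell=o(v/\delta),\qquad v/\delta=o(\sqrt v),\qquad\sqrt v=o(\delta).\tag{14}$$
Put $\Gamma=vp/\delta$. By (10) and Lemma 4(b), $\lambda T^*\ge(1-o(1))\Gamma/\ell$.

Now consider SNF. For $j<I$ we have $\delta_j\ge n\rho_I$, $v_j\le n\ell_j$ and $p_j\le p$. Applying Theorem 1 to the $(I-1)$-th subsystem and to the whole system gives
$$\sum_{j<I}q_j=O(p)=o(\Gamma/\ell),\qquad \ell B\sim\Gamma,\qquad \mathbb EU=O(\Gamma).$$
Since $Q_I=0$ when $N\le n$, Lemma 5(b) gives
$$q_I\le\mathbb E(D_I-Q_I)^++\mathbb E[D_I;\,N>n]\le B+\frac\kappa\ell\,\mathbb E[U;\,N>n].$$
It therefore suffices to prove $\mathbb E[U;\,N>n]=o(\Gamma)$.

**The test function.** We use a squared distance to a convex set, a standard device in state-space collapse arguments [4]. Let $t=\delta-2\sqrt v$, which exceeds $\delta/2$ for large $n$, and let
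$$\mathcal C=\Big\{w\in\mathbb R^I:\sum_jw_j^+\le t\Big\}.$$
Write $z=(\xi_1,\dots,\xi_I)$, and let $\Pi z$ be its Euclidean projection onto $\mathcal C$. Put $u=z-\Pi z$ and $\phi=(\zeta-t)^+$. We need three facts.

1. We have $0\le u_j\le z_j^+$. Indeed, if $(\Pi z)_j$ lay outside $[\min(z_j,0),z_j]$, moving it to the nearer endpoint would reduce the distance without leaving $\mathcal C$.
2. We have $|u|\le\phi\le\sum_ju_j$. Lowering the positive coordinates of $z$ by a total of $\phi$ reaches $\mathcal C$, and no smaller total decrease does.
3. For each $j$, the point $te_j$ lies in $\mathcal C$. The projection inequality gives $\langle u,z\rangle\ge\langle u,\Pi z\rangle\ge tu_j$. Hence $\langle u,z\rangle\ge t\phi/I$.

The set $\mathcal C$ is closed under decreasing coordinates, so $|u|^2$ is nondecreasing in $Y$. After a jump $y$ of $z$, the squared distance is at most $|u+y|^2$. Since $u_jz_j\ge0$ and $\mu_j\ge1$,
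$$G|u|^2\le-2\sum_j\mu_ju_jz_j+\sum_j\mu_j\ell_j^2(\bar x_j+Y_j)\le-\frac{\delta\phi}I+\kappa(2v+\ell\zeta).$$
Set $h=2I|u|^2/\delta$. From $\zeta\le\phi+\delta$ and (14), we get $Gh\le-\phi+Cv/\delta$ for large $n$.

**The drift inequality.** If $N>n$, then Lemma 5(a) and $\phi\ge\xi-t$ give, for large $n$,
$$R-Gh\ge2\sqrt v-\ell-Cv/\delta\ge\sqrt v .$$
If $N\le n$, then $R-Gh\ge-Cv/\delta$. By Lemma 5(c),
$$\sqrt v\;\mathbb E[U;\,N>n]\le\frac{Cv}\delta\,\mathbb EU+\frac{2I}\delta\,\mathbb E[\phi^2R^-]+2\ell^2B.\tag{15}$$

Let $\chi=(\xi-\delta+\ell)^+$. Then $R^-\le\chi$ and $\phi\le\chi+\eta+2\sqrt v$. By Lemma 4(a) at $\delta$ and Lemma 4(b) at $\delta-\ell$,
$$\mathbb E\chi\le m_1(\delta)+\ell\,m_0(\delta-\ell)\le O(\Gamma)+O(\ell\delta/v)\,\mathbb E\chi .$$
Since $\ell\delta/v\to0$, it follows that $\mathbb E\chi=O(\Gamma)$. Lemma 4(c) then gives $\mathbb E\chi^3=O(v\Gamma)$.

Harris's inequality [9] says that a nondecreasing and a nonincreasing function of independent variables have nonpositive covariance. With (4), it gives
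$$\mathbb E[\eta^2\chi]\le\mathbb E\eta^2\,\mathbb E\chi=O(v\Gamma).$$
Hence $\mathbb E[\phi^2R^-]=O(v\Gamma)$, and the right side of (15) is $O(v\Gamma/\delta)$. We conclude that $\mathbb E[U;\,N>n]=O(\Gamma\sqrt v/\delta)=o(\Gamma)$. ∎

### 9.2 Heavy traffic

Since $\ell_k\ge s_k\ge s_I\ge\ell/\kappa$ and $\rho_k=\Theta(1)$, we have $\sigma^2=\Theta(n\ell)$. The hypotheses of part (b) give $\delta+\ell=o(\sigma)$. By (3) and Lemma 1,
$$\lambda T^*\ge(1-o(1))\frac{\sigma^2}{s_k\delta}.\tag{16}$$
The right side is $\Theta(n/\delta)$, which tends to infinity.

Under SNF-$k$, Lemma 2 gives $s_kq_k\le\mathbb EW\le(1+o(1))\sigma^2/\delta$. The other types form an SNF system with slack at least $n\rho_k$. For that system, each term of the maximum in (2) is at most $1+1/\rho_k$. Theorem 1 therefore gives $\sum_{j\ne k}q_j=O(1)$, and the total matches (16).

If $\rho_I=\Theta(1)$, the same argument under SNF gives $\sum_{j<I}q_j=O(1)$, while Lemmas 1 and 2 give $\mathbb EW\sim\sigma^2/\delta$. Hence $\lambda T^{\rm SNF}\sim\sigma^2/(s_I\delta)$. ∎

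## 10 Proof of Theorem 3 (needs larger than the slack)

*Proof of part (a).* Again $\sigma^2=\Theta(n\ell)$ and $\delta+\ell=o(\sigma)$, so (16) holds.

Under SNF-Fill, when $N>n$ we always have $J<\ell$. If also $\ell_1X_1\ge\ell$, then $J<\ell_1$. We use the function $g$ of Lemma 2 to pay for the states with too few type 1 jobs.

Let $a=\ell_1\bar x_1=\Theta(n)$, and take $n$ large enough that $\ell\le a/4$. Define
$$y=(a/2-\ell_1X_1)^+,\qquad g=\frac{4\ell}{\mu_1a^2}\,y^2 .$$
Then $0\le g\le\ell$. A type 1 arrival decreases $g$ by at most $4\ell\ell_1/(\mu_1a)\le s_1$, so $W+g$ satisfies the jump condition of Lemma 2.

If $\ell_1X_1>a$, then $Gg=0$. Otherwise $\ell_1Z_1\le a$, and $\ell_1Z_1\le a/2$ whenever $y>0$. In that case (6) gives
$$Gg\le\frac{4\ell}{a^2}\big[-2y(a-\ell_1Z_1)+\ell_1(a+\ell_1Z_1)\big]\le-\frac{4\ell y}a+2\ell_1 .$$
If $\ell_1X_1<\ell$, then $y\ge a/4$, so $Gg\le-\ell+2\ell_1$. It follows that in every state
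$$Gg+J\,\mathbf 1\{N>n\}\le3\ell_1 .$$
Lemma 2 with $b=3\ell_1=o(\delta)$ proves stability and gives $q_k\le(1+o(1))\sigma^2/(s_k\delta)$.

To bound the other queues, let $N'=\sum_{j\ne k}\ell_jX_j$.

- If $N'\le n$, the only waiting jobs of these types are displaced type 1 jobs. Their total need is less than $\ell+\ell_1\le2\ell$.
- If $N'>n$, no type $k$ job is served, and $J<\ell$.

In both cases $\sum_{j\ne k}\ell_jQ_j\le(N'-n)^++2\ell$. The subsystem without type $k$ has slack at least $n\rho_k$ and need variance at most $n\ell$. Lemma 3 with $b=2\ell$ gives $\sum_{j\ne k}\ell_jq_j=O(\ell)$. Hence $\sum_{j\ne k}q_j=O(\ell/\ell_1)$. ∎

*Proof of part (b).* The number $n-Z_1-J=\ell_2Z_2$ is a multiple of $\ell_2$. Since $Z_1=Y_1+D_1-Q_1$,
$$d\le|Z_1-\bar x_1|+J\le|Y_1-\bar x_1|+D_1+Q_1+J .$$
Taking expectations and using (3) gives $d\le\sqrt n+2q_1+\delta$. ∎

*Proof of Corollary 1.* Under (1), $\lambda=\Theta(n)$, and both $v$ and $\sigma^2$ are $\Theta(n^{1+\gamma})$.

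The first row is Theorem 2(a). The second follows from Theorem 1 and Lemma 4(d), since the terms with $i<I$ in the maximum in (2) are $O(1)$. The third follows from Theorem 2(b) when $\gamma<\alpha$. When $\gamma\ge\alpha$, we have $k\ne1$ for large $n$, and Theorem 3(a) gives the rest of the third row and the fourth.

Now let $\gamma>\max(\alpha,1-\alpha)$, so that $\gamma>1/2$. Take $\ell_1=1$, $\ell_2=\lfloor n^\gamma\rfloor$ and $\delta=n^\alpha$. Choose $\bar x_1=n/2+O(\ell_2)$ with $d=\ell_2/2$, and set $\bar x_2=(n-\bar x_1-\delta)/\ell_2$.

By Theorem 3(b), every policy with a stationary distribution has $q_1\ge(1/4-o(1))\ell_2$. With the fourth row, this gives $T^*=\Theta(n^{\gamma-1})$. Under SNF, type 1 forms an $M/M/n$ queue with load tending to $1/2$, so a stationary distribution would have $q_1=O(1)$. Hence SNF has no stationary distribution for large $n$. ∎

## 11 Conclusion and future work

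The maximal server need assumption alone makes SNF optimal up to a factor depending on $I$, $\kappa$ and $\epsilon_0$, and (2) gives the optimal order. This settles the question on commonness raised in [12] and also removes the heavy-traffic assumption. In the regimes (1), we found the leading constant everywhere except on the Halfin–Whitt line and in the region $\gamma\ge\max(\alpha,1-\alpha)$.

Several problems remain open.

1. Our upper constant grows at least exponentially in $I$. We do not know whether the ratio $T^{\rm SNF}/T^*$ needs to depend on $I$.
2. On the Halfin–Whitt line, we expect the leading constant to be the value of a diffusion control problem, related to the one in [10].
3. Theorem 3 does not determine the optimal order for every system that violates Assumption 1.
4. All our upper bounds use preemption.
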